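# Learning to Compete with Anonymous Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin, Lu and Xiao showed that a near-optimal anonymous reserve price can be learned from a number of samples independent of the number of bidders $n$. We ask whether anonymity alone is responsible. Our benchmark is the best *anonymous* truthful auction, which may be randomized and arbitrarily complicated.

For independent regular bidders, $2^{\Theta(1/\varepsilon)}$ samples are necessary and sufficient to earn a $(1-\varepsilon)$-fraction of this benchmark for all $n$. The bound drops to $\varepsilon^{-\Theta(1/(1-\lambda))}$ for $\lambda$-regular bidders, and to $\mathrm{poly}(1/\varepsilon)$ under monotone hazard rate (MHR). Quasi-regular or bounded values require $\Omega(n)$ samples.

The auction we learn discriminates among bidders, and it has to. If the output must itself be anonymous, $\Omega(n)$ samples are needed even for MHR bidders.

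## 1 Introduction

A seller who learns an auction from past bids would like the amount of data not to grow with the market. For the revenue-optimal Myerson Auction [Mye81] this is impossible. Following Cole and Roughgarden [CR14], Guo, Huang and Zhang [GHZ19] proved that $n$ regular bidders call for $\widetilde\Theta(n\varepsilon^{-3})$ samples. For the second-price auction with Anonymous Reserve, Jin, Lu and Xiao [JLX23] proved that $\widetilde\Theta(\varepsilon^{-3})$ samples are enough, whatever $n$ is.

Anonymous Reserve differs from Myerson Auction in two ways: it has one parameter, and it ignores the bidders' names. This paper isolates the second feature.

> *How many samples does a seller need in order to earn nearly as much as the best truthful auction that ignores names?*

Such an auction can recover names indirectly. When it sets a price for one bidder, it sees all the other bids, and may infer who is missing from them [TW14]. The answer therefore depends on how much the other bids reveal. Table 1 summarizes what we prove.

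| | Anonymous Reserve [JLX23, FJ24] | **Best anonymous auction** | Myerson Auction [GHZ19] |
|---|---|---|---|
| MHR | $\widetilde O(\varepsilon^{-2})$ | $\mathrm{poly}(1/\varepsilon)$ | $\widetilde O(n\varepsilon^{-2})$ |
| $\lambda$-regular | $\widetilde O_\lambda(\varepsilon^{-2})$ | $\varepsilon^{-\Theta(1/(1-\lambda))}$ | $\widetilde O(n\varepsilon^{-3})$ |
| regular | $\widetilde\Theta(\varepsilon^{-3})$ | $2^{\Theta(1/\varepsilon)}$ | $\widetilde\Theta(n\varepsilon^{-3})$ |
| quasi-regular | $\widetilde\Theta(\varepsilon^{-3})$ | $\Omega(n)$ | $\widetilde\Omega(n\varepsilon^{-3})$ |
| $[0,1]$, additive error | $\widetilde\Theta(\varepsilon^{-2})$ | $\Omega(n)$ | $\widetilde\Theta(n\varepsilon^{-2})$ |

*Table 1. The middle column follows from Theorems 1 and 2. Entries without $n$ are worst cases over $n$. In the second row, $\lambda\in[1/2,1)$ is fixed and $\varepsilon\to0$.*

**Why regularity is the boundary.** Consider a regular bidder who usually bids near $z$ but reaches a high price with probability $w$. Regularity forces him to overshoot $z$ by a distance $\ell$ with probability of order at least $w/\ell$. Spread such bidders, of total weight $\eta$, over a unit interval. Every dyadic scale then contributes about $\eta$ overshoots across any given point, and each overshoot can be confused with the missing bidder.

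An anonymous auction can therefore resolve about $1/\eta$ scales, that is, $2^{\Theta(1/\eta)}$ identities. The revenue at stake is about $\eta$, so the worst case is $\eta\approx\varepsilon$. Lighter tails force more short overshoots, while quasi-regular tails need not force any.

**Anonymous output.** Our algorithm groups the bidders by the location of *one* past bid and learns a priority rule for the groups. Theorem 3 shows that some use of names is unavoidable: with few samples, the seller must discriminate in order to match the best non-discriminating auction.

### 1.1 Comparison with Previous Approaches

The analysis of [JLX23], extended to quasi-regular bidders by Feng and Jin [FJ24], uses that the revenue is determined by the laws of the two highest bids. General anonymous auctions depend on all bids. Uniform convergence over these auctions cannot help either, since it would produce an anonymous output, contrary to Theorem 3. To our knowledge, the best previous way to meet our benchmark was to learn Myerson Auction.

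The closest work on the benchmark is by Tzamos and Wilkens [TW14]. They observed that optimal anonymous auctions infer identities from the other bids, and studied approximation ratios with known priors. Our main step, Lemma 4.2, limits this inference for every regular instance.

Two ingredients are standard. Selecting from a finite family of ranking auctions follows [MR15, DHP16]. Hiding a bidder's type in a rarely seen tail follows [CR14, GHZ19].

### 1.2 Other Related Work

Dominant strategies matter here, since symmetric auctions can implement Myerson's outcome in Bayes–Nash equilibrium [DP17]. Tang and Wang [TW26] study robust design when only the law of an order statistic is known.

Detecting a point deleted from an infinite lattice with i.i.d. perturbations is studied by Holroyd and Soo [HS10] and Peres and Sly [PS14]. The latter show that Cauchy tails are critical in one dimension, which parallels the role of regularity here. Their coupling, like ours, splits off uniform components at dyadic scales. Our setting is finite, has arbitrary non-identical regular distributions, and needs quantitative control of *which* point is missing.

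**Organization.** Section 2 fixes notation. Section 3 gives the algorithm and bounds its revenue from below. Section 4 bounds the benchmark from above. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Notation and Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $(z)_+=\max\{z,0\}$ and $\log=\log_2$. Unless subscripted, $O(\cdot)$ hides absolute constants. A *half-line* is a set $S=[p,\infty)$ or $(p,\infty)$, or the empty set. Its left endpoint is $p(S)$.

### 2.1 Probability

An instance $\mathcal F$ consists of independent values $v_1,\dots,v_n\ge0$ with tails $q_j(x)=\Pr[v_j\ge x]$. For $\lambda\in(0,1]$, bidder $j$ is *$\lambda$-regular* if $q_j^{-\lambda}$ is convex on $\{x\ge0:q_j(x)>0\}$. *Regular* means $1$-regular, and *MHR* means that $-\ln q_j$ is convex on that set.

These families grow with $\lambda$, and each contains the MHR family. Their members have a density, apart from a possible atom at the top of the support. A bidder is *quasi-regular* if $xq_j(x)/(1-q_j(x))$ is non-increasing [FJ24].

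In Sections 3 and 4 we ignore the all-zero instance and scale values so that
$$\sup_x\ x\cdot\Pr[\max_jv_j\ge x]=1. \tag{1}$$
The algorithm does not know this scale. The next two facts are proved in Appendix A.

**Fact 2.1.** *For a regular instance satisfying (1), we have $\sum_jq_j(2)<1$ and $\Pr[\max_jv_j<x]\le x$ for all $x>0$.*

**Fact 2.2.** *Let $(V_i,a_i)$ be independent pairs of real random variables with $|a_i|\le\pi_i$, for constants $\pi_i$. With the supremum taken over half-lines,*
$$\mathbf E\sup_S\Big|\sum_i\big(a_i\mathbf 1\{V_i\in S\}-\mathbf E[a_i\mathbf 1\{V_i\in S\}]\big)\Big|\le4\sqrt{\textstyle\sum_i\pi_i^2}.$$

### 2.2 Anonymous Auctions

A *truthful auction* has allocation probabilities $x_j(\mathbf b)$, non-decreasing in $b_j$, with $\sum_jx_j\le1$, and charges Myerson's payments [Mye81]. Draw $\zeta$ uniformly from $(0,1)$. The *offer* to bidder $j$ is the half-line $S_j=\{b:x_j(b,\mathbf v_{-j})\ge\zeta\}$. It is independent of $v_j$, and
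$$\text{revenue}=\sum_j\mathbf E\big[p(S_j)\mathbf 1\{v_j\in S_j\}\big],\qquad\sum_j\Pr[v_j\in S_j\mid\mathbf v]\le1. \tag{2}$$
Empty offers contribute zero.

The auction is *anonymous* if $x_j(\mathbf b)=x(b_j,Y_j)$ for a single function $x$, where $Y_j$ is the *multiset* of the other bids. Then $S_j=S(Y_j,\zeta)$ for a single map $S$. Let $\mathsf{ANON}(\mathcal F)$ be the supremum of the revenue over anonymous truthful auctions. Under (1), $\mathsf{ANON}(\mathcal F)\ge1$.

A *sample* is an independent draw of $(v_1,\dots,v_n)$. An *$\varepsilon$-learner* for a family of instances maps $m$ samples to a truthful auction. On every instance of the family, its revenue must be at least $(1-\varepsilon)\mathsf{ANON}(\mathcal F)$ in expectation over the samples.

## 3 Empirical Algorithm

Without loss of generality, $\lambda\in[1/2,1]$ and $1/\varepsilon\ge10$ is an integer. For a large absolute constant $C$, put
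$$\alpha=\frac1\lambda,\qquad Z=\Big\lceil C\min\Big\{\frac1\varepsilon,\ \frac{\log(1/\varepsilon)}{1-\lambda}\Big\}\Big\rceil,\qquad\omega=2^{-5Z}.$$
We often use that $2^{-Z}\le\varepsilon^C$.

Given $\tau>0$ and $s\in[Z]$, let $d_s=\tau2^{-s}$ and call $[\tau-2d_s,\tau-d_s)$ the $s$-th *band*. Cutting a band into $2^k$ equal intervals gives its *cells of depth $k$*. Cells of depth $Z$ are *leaves*. If $\tau=0$, there are no bands.

Suppose the bidders are split into $K$ groups, and $P\subset(\tau,\infty)$ is a finite grid. A *priority auction* specifies, for each group, a non-decreasing rank function $P\to\{0,\dots,K|P|\}$, and runs as follows.

- Each bidder is independently put on *standby* with probability $\varepsilon$.
- Every other bid is rounded down to $P$ and ranked. Bids below $\min P$ have rank $0$. The highest positive rank wins, with ties broken by i.i.d. uniform random numbers.
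- If no rank is positive, the item is offered at price $\tau$ to the standby bidders in turn.

With threshold payments, this auction is truthful.

> **Algorithm 1**
>
> 1. Draw one sample. Let $u$ be its highest value and $\tau$ its $\varepsilon^{-2}$-th highest value, with $\tau=0$ if $n<\varepsilon^{-2}$. Let $P=\{\tau+i\varepsilon^2u:i\in[\varepsilon^{-11}]\}$.
> 2. Draw $2^{6Z}$ samples. A bidder who exceeds $\tau$ in one of them is *large* and forms a group by himself. The others are *small*.
> 3. Draw one sample $(X_j)$, the *tags*. For each leaf, the small bidders whose tags lie in it form a group. The remaining small bidders form one more group.
> 4. Draw $2^{8Z}$ samples. Return the priority auction with the highest average revenue on them.

**Theorem 1.** *For $\lambda$-regular bidders, Algorithm 1 has expected revenue at least $(1-O(\varepsilon))\mathsf{ANON}(\mathcal F)$. Hence, for every $n$, there is an $\varepsilon$-learner with*

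1. *$m=2^{O(1/\varepsilon)}$ for regular bidders;*
2. *$m=\varepsilon^{-O(1/(1-\lambda))}$ for $\lambda$-regular bidders with $\lambda<1$;*
3. *$m=\mathrm{poly}(1/\varepsilon)$ for MHR bidders.*

Write $w_j=\Pr[v_j>\tau]$. The following routine lemma is proved in Appendix A.

**Lemma 3.1.** *With probability $1-O(\varepsilon)$, Steps 1 and 2 ensure that:*

1. *$\varepsilon\le u\le1/\varepsilon$ and $\tau\le2$;*
2. *$\sum_jw_j\le2\varepsilon^{-2}$, and either $\tau=0$ or $\sum_jq_j(\tau)\ge\varepsilon^{-2}/2$;*
3. *every small bidder has $w_j\le\omega$, and at most $2^{7Z}$ bidders are large.*

Until the end of Section 4, we fix such an outcome of Steps 1 and 2. The tags remain random.

### 3.1 Layers

The standby bidders secure a price of $\tau$, so what matters is the gain above $\tau$. For $p>\tau$, let $g_j(p)=(p-\tau)q_j(p)$, and let $g_j^*=\sup_pg_j(p)$.

**Lemma 3.2.** *For every bidder $j$:*

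1. *$g_j^*\le4w_j$, and $g_j^*\le2w_j(\tau-X_j)_+$ except with probability at most $2w_j$;*
2. *if $p>h>\tau$, then $g_j(p)\le g_j(h)+16w_j/(h-\tau)$.*

*Proof.* Drop the index $j$. We may assume $w>0$ and $q(p)>0$, so that $q(\tau)=w$. If $q(x)\ge2w$, then $x<\tau$, and convexity of $1/q$ gives
$$\frac1{g(p)}\ge\frac{1/q(p)-1/w}{p-\tau}\ge\frac{1/w-1/q(x)}{\tau-x}\ge\frac1{2w(\tau-x)}.$$
Since $\Pr[q(X)<2w]\le2w$, this proves the claim about the tag. If $w\le1/2$, taking $x=0$ gives $g^*\le4w$. Otherwise $g^*\le1\le2w$ by (1).

For Item 2, put $R=h-\tau$ and $g=g(p)$. Convexity gives $1/q(h)\le1/w+R/g$. Therefore
$$g(h)\ge\frac{g}{1+g/(wR)}\ge g-\frac{g^2}{wR}\ge g-\frac{16w}{R}.\qquad\blacksquare$$

Let $c(j)$ be the group of bidder $j$, and let $\gamma_{jc}=\Pr[c(j)=c]$. The *mass* of group $c$ is $\mu(c)=\sum_j\gamma_{jc}w_j$. We identify a leaf with its group and extend $\mu$ additively to unions of leaves.

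For the analysis, we sort the leaves by density. Let $t^*$ be the least integer with $\varepsilon2^{t^*}\ge2\varepsilon^{-2}$, so $2^{t^*}\le4\varepsilon^{-3}$. Let $A_{s,t^*}$ be the $s$-th band. For $t=t^*,t^*-1,\dots$, as long as $t>s/2$, do the following.

- Call a cell $I$ of depth $k\in\{0,\dots,Z\}$ in this band *thin* if $\mu(I\cap A_{s,t})\le\varepsilon2^{t-1}2^{-k}$.
- Let $A_{s,t-1}$ be the part of $A_{s,t}$ covered by thin cells. Call $L_{s,t}=A_{s,t}\setminus A_{s,t-1}$ a *layer*.

The maximal thin cells are disjoint, so $\mu(A_{s,t})\le\varepsilon2^t$ throughout. In particular, the part of band $s$ outside all layers has mass at most $\varepsilon2^{s/2}$. For each $t$ there are fewer than $2t$ layers.

A group is *active* if it is a large bidder or a leaf in some layer, and *idle* otherwise. Set $R_c=\varepsilon^{-3}$ for a large bidder and $R_c=4^t$ for a leaf in $L_{s,t}$. The *cap* $h_c$ is the least point of $P$ that is at least $\tau+R_c$. By Lemma 3.1 it exists, and $h_c-\tau\le2R_c$.

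**Lemma 3.3.** $\displaystyle\sum_{c\text{ idle}}\sum_j\gamma_{jc}\,g_j^*=O(\varepsilon)$ *and* $\displaystyle\sum_{c\text{ active}}\mu(c)/R_c=O(\varepsilon)$.

*Proof.* A tag in band $s$ has $\tau-X_j\le4\cdot2^{-s}$. A tag in no band has $(\tau-X_j)_+\le2\cdot2^{-Z}$. By Lemma 3.2, the first sum is at most
$$\sum_s8\cdot2^{-s}\cdot\varepsilon2^{s/2}+(4\cdot2^{-Z}+8\omega)\sum_jw_j=O(\varepsilon).$$
The second sum is at most $2\varepsilon+\sum_{t\ge1}2t\cdot\varepsilon2^t/4^t=O(\varepsilon)$. $\blacksquare$

### 3.2 Pooled Virtual Values

For an active group $c$, define the measure $\Lambda_c=\sum_j\gamma_{jc}\Pr[v_j\in\cdot\,]$ on $(\tau,\infty)$. Its total mass is $\mu(c)$. We apply Myerson's ironing to it.

Let $\Phi_c$ be the least non-decreasing concave function on $[0,\infty)$ lying above the origin and the points
$$\big(\Lambda_c[p,\infty),\ (p-\tau)\Lambda_c[p,\infty)\big),\qquad p\in P,\ p\le h_c.$$
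For such $p$, let $p^+$ be the next grid point, with $h_c^+=\infty$. On $[p,p^+)$, let $\psi_c$ be the right derivative of $\Phi_c$ at $\Lambda_c[p^+,\infty)$. Below $\min P$, let $\psi_c=0$. Then $\psi_c$ is non-decreasing with values in $[0,2R_c]$. For idle groups, set $\psi_c\equiv0$.

Let $\lfloor p\rfloor$ denote $p$ rounded down to $P\cup\{\tau\}$. For a half-line $S\subseteq(\tau,\infty)$, define
$$\theta_c(v,S)=\mathbf 1\{v\in S\}\cdot\big(\lfloor p(S)\rfloor-\tau-\psi_c(v)\big).$$

**Fact 3.4.** *If $c$ is active and $[h_c,\infty)\subseteq S\subseteq(\tau,\infty)$, then $\int\theta_c(\cdot,S)\,d\Lambda_c\le0$. Equality holds if $S=[p,\infty)$ and $\psi_c$ jumps at $p$.*

*Proof.* If $p(S)<\min P$, then $\theta_c\le0$ pointwise. Otherwise $\int_S\psi_c\,d\Lambda_c=\Phi_c(\Lambda_c(S))$, which is at least $(\lfloor p(S)\rfloor-\tau)\Lambda_c(S)$ by concavity.

If $\psi_c$ jumps at $p$, then $\Lambda_c[p,p^+)>0$ and $\Phi_c$ has a kink at $\Lambda_c[p,\infty)$. So $\Phi_c$ passes through the highest listed point with that abscissa, which is the point of $p$. $\blacksquare$

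Let $\Psi=\mathbf E[\max_j\psi_{c(j)}(v_j)]$, where the expectation is over the tags and fresh values.

**Lemma 3.5.** *In expectation over the tags, the priority auction that ranks bids by $\psi_{c(j)}(v_j)$ earns at least $(1-\varepsilon)(\tau+\Psi)-O(\varepsilon)$.*

*Proof.* Every sale is at a price of at least $\tau$. If $\tau>0$, some standby bidder has value at least $\tau$ with probability at least $1-e^{-1/(2\varepsilon)}\ge1-\varepsilon$. This accounts for $(1-\varepsilon)\tau$.

It remains to count payments in excess of $\tau$. Let $S_{jc}$ be the offer that $j$ would face in the ranking stage as a member of group $c$. It is empty, or has the form $[p,\infty)$ where $\psi_c$ jumps at $p$. The expected excess equals
$$\mathbf E\Big[\max_{j\text{ not on standby}}\psi_{c(j)}(v_j)\Big]+\sum_{c\text{ active}}\sum_j\gamma_{jc}\,\mathbf E[\theta_c(v_j,S_{jc})].$$
The first term is at least $(1-\varepsilon)\Psi$. In the second, large bidders contribute zero by Fact 3.4.

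For a leaf $c$, let $S_c$ be distributed as the offer that an additional $(n+1)$-st bidder in group $c$ would face. A small bidder $j$ affects this offer only when his value exceeds $\tau$. So the laws of $S_c$ and $S_{jc}$ are within total variation distance $\omega$. Replacing each $S_{jc}$ by an independent draw of $S_c$ makes the second term zero by Fact 3.4. The replacement costs $O(\omega\sum_cR_c\mu(c))=O(\varepsilon)$. $\blacksquare$

## 4 Revenue of Anonymous Auctions

We now show that anonymous auctions cannot earn much more than $\tau+\Psi$. By Fact 3.4, this would be easy if all members of a group faced the same offer. We prove that the multiset of the other bids gives almost no help in telling them apart.

### 4.1 Forced Jumps

For a cell $I$, let $I^+$ be the interval of the same length immediately to its right. Note that $I^+\subseteq[0,\tau)$. Put $\kappa_k=2^{\alpha k}/100$.

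**Lemma 4.1.** *Fix a band and a small bidder $j$. As a measure, the law of $v_j$ is at least*
$$\sum_{k=1}^Z\ \sum_{I\text{ of depth }k}w_j\kappa_k\Pr[v_j\in I]\cdot\mathrm{Unif}(I^+).$$

*Proof.* Assume $w=w_j>0$. The function $G=q_j^{-\lambda}$ is convex and non-decreasing on $[0,\tau]$, with $G(\tau)=w^{-\lambda}$. The density of $v_j$ there is $f=\alpha G'G^{-\alpha-1}$.

Let $d$ be the length of the band and $\ell_k=d2^{-k}$. Fix $y<\tau$ where $G$ is differentiable. For each $k$, at most one cell $I_k$ of depth $k$ has $y\in I_k^+$. We must show that
$$\sum_k\Pr[v_j\in I_k]\cdot w2^{\alpha k}/\ell_k\le100f(y).$$

First consider those $k$ for which $G\ge G(y)/2$ throughout $I_k$. There $f\le2^{\alpha+1}f(y)\le8f(y)$. These terms sum to at most $8f(y)\,\omega\sum_{k\le Z}4^k\le f(y)$.

For any other $k$, some $x\in I_k$ has $G(y)-G(x)>G(y)/2$. Since $y-x\le2\ell_k$ and $\tau-x\ge d$, convexity gives two bounds:
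$$\frac{G(y)}2\le2\ell_kG'(y),\qquad\frac{G(y)}2\le\frac{y-x}{\tau-x}\,G(\tau)\le2^{1-k}w^{-\lambda}.$$
Thus $1/\ell_k\le4G'(y)/G(y)$ and $w2^{\alpha k}\le(4/G(y))^\alpha$, so $w2^{\alpha k}/\ell_k\le64f(y)$. The quantities $w2^{\alpha k}/\ell_k$ grow geometrically with ratio at least $4$. Hence these terms sum to at most $86f(y)$. $\blacksquare$

### 4.2 Masking

**Lemma 4.2.** *Fix a layer $L_{s,t}$, and let $h$ be the common cap of its leaves. Let $S(\cdot)$ map multisets to half-lines with $[h,\infty)\subseteq S(Y)\subseteq(\tau,\infty)$. Then*
$$\sum_{c\subseteq L_{s,t}}\sum_j\gamma_{jc}\,\mathbf E\big[\theta_c(v_j,S(Y_j))\big]\le O(\varepsilon2^{-t}).$$

*Proof.* Write $T=2^t\le4\varepsilon^{-3}$, $A=A_{s,t}$ and $L=L_{s,t}$, and assume $L\ne\emptyset$. Then $0<\mu(A)\le\varepsilon T$, and $|\theta_c|\le2T^2$ for the offers in question.

For a cell $I$ of depth $k$, put $\nu_I=\kappa_k\,\mu(I\cap A)$. A cell that meets $L$ is not thin, so it satisfies
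$$\nu_I\ge2^{(\alpha-1)k}\varepsilon T/200\ \ge\ \nu_0:=\min\{1,\varepsilon T/200\}. \tag{3}$$

We use a set of depths $\mathcal D\subseteq[Z]$, chosen according to the minimum in the definition of $Z$.

- If $Z\ge C/\varepsilon$, let $\mathcal D=\{16t,32t,\dots,16tD\}$ with $D=\lceil32t/\nu_0\rceil$. This fits in $[Z]$, because $16tD=O(t^2+t^22^{-t}/\varepsilon)=O(1/\varepsilon)$.
- Otherwise let $\mathcal D=\{Z\}$ and $D=1$. Here $(\alpha-1)Z\ge C\log(1/\varepsilon)$, so (3) gives $\nu_I\ge T^8$ for every leaf $I\subseteq L$.

**Step 1: Tokens and cards.** A *card* is a triple $(j,c,V)$ of a small bidder, a leaf $c\subseteq A$, and a value $V>\tau$. Give cards the measure $M(j,c,dV)=\gamma_{jc}\Pr[v_j\in dV]$. Draw a *root card* $(j,c,V)$ from $M/\mu(A)$, and draw the bids of all bidders other than $j$. The sum in the lemma equals
$$\mu(A)\cdot\mathbf E\big[\mathbf 1\{c\subseteq L\}\,\theta_c(V,S(Y_j))\big]. \tag{4}$$

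By Lemma 4.1, the bid of a small bidder $i$ can be generated as follows. For each $k\in\mathcal D$ and each leaf $c'\subseteq A$, with probability $w_i\kappa_k\gamma_{ic'}$ he *jumps*: he bids uniformly in $I^+$, where $I\supseteq c'$ has depth $k$. These alternatives are mutually exclusive and have total probability $\sigma_i\le4^Zw_i$. Otherwise he bids from a fixed *residual* distribution. The residual distribution of a large bidder is his own law.

Replace the Bernoulli$(\sigma_i)$ number of jumps of each small bidder by a Poisson$(\sigma_i)$ number, and let $j$ jump as well. The total variation cost is at most $\sum_i\sigma_i^2+\max_i\sigma_i=O(2^{-Z}\varepsilon^{-2})$. So (4) changes by $O(\varepsilon/T)$. We extend $S(\cdot)$ to multisets of other sizes by setting it to $[h,\infty)$.

The new experiment has the following equivalent description.

- Each cell $I$ with depth in $\mathcal D$ independently has $N_I\sim\mathrm{Poisson}(\nu_I)$ *tokens*. The whole band has one *root token*.
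- Each token independently draws a card from $M$, conditioned on the leaf lying in the token's cell.
- The multiset $Y$ contains a uniform point of $I^+$ for each non-root token of $I$, and a residual bid for each bidder named on no card.

The values $V$ on non-root cards do not affect $Y$; they only make all cards look alike. Now reveal the counts $N_I$ and all the cards $(j_i,c_i,V_i)$, in uniformly shuffled order. Given these data, $Y$ is independent of which card belongs to the root.

**Step 2: The posterior.** Call a bijection from tokens to cards *admissible* if each card's leaf lies in its token's cell. Every admissible bijection has the same likelihood, namely the product of the $M$-weights of the cards divided by $\prod_{\text{tokens}}\mu(I\cap A)$. So the posterior is uniform on admissible bijections.

For a cell $I$ with depth in $\mathcal D$, let $U_I$ be the number of cards in $I$ minus the number of tokens of $I$ and its subcells. This is determined by the revealed data. It equals the number of tokens of strictly larger cells, including the root, whose cards lie in $I$.

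Build an admissible bijection from the deepest cells upward. Whatever was chosen earlier, the $N_I$ tokens of $I$ choose among exactly $U_I+N_I$ remaining cards. A uniform bijection therefore makes these choices uniformly. Card $i$ is left for the root with probability
$$\pi_i=\prod_{I\supseteq c_i,\ \mathrm{depth}(I)\in\mathcal D}\frac{U_I}{U_I+N_I},$$
where $0/0=0$. In particular, $\pi_i$ depends only on the counts and the leaves.

**Step 3: The posterior is spread out.** We claim that
$$\mathbf E\sum_{i:\,c_i\subseteq L}\pi_i^2=\mathbf E\big[\pi_{\rm root}\mathbf 1\{c_{\rm root}\subseteq L\}\big]\le3T^{-8}. \tag{5}$$
The equality holds because $\pi$ is the posterior. For the inequality, condition on a root leaf in $L$. Let $I_1\supset\dots\supset I_D$ be the cells containing it with depths in $\mathcal D$, and write $N_r,U_r,\nu_r$ for their parameters.

Suppose $\sum_r\nu_r\ge T^8$, which always holds when $\mathcal D=\{Z\}$. Since $U_r\le1+N_1+\dots+N_{r-1}$, a telescoping product gives $\pi_{\rm root}\le1/(1+\sum_rN_r)$. This has expectation at most $1/\sum_r\nu_r\le T^{-8}$.

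Suppose instead $\sum_r\nu_r<T^8$. The depths are $16t$ apart, so
$$\mathbf E[U_r-1]=\mu(I_r\cap A)\sum_{r'<r}\kappa_{16tr'}\le2T^{-16}\nu_r.$$
Hence, except with probability $2T^{-8}$, every $U_r$ equals $1$ and $\pi_{\rm root}=\prod_r(1+N_r)^{-1}$. The factors of this last product are independent. By (3), each has mean at most $1-(1-e^{-\nu_0})/2\le1-\nu_0/4$. So the product has mean at most $e^{-D\nu_0/4}\le T^{-8}$. This proves (5).

**Step 4: Concentration.** In the new experiment, the expectation in (4) equals
$$\mathbf E\sum_{i:\,c_i\subseteq L}\pi_i\,\theta_{c_i}(V_i,S(Y))\ \le\ \mathbf E\sup_S\sum_{i:\,c_i\subseteq L}\pi_i\,\theta_{c_i}(V_i,S),$$
where the supremum is over half-lines with $[h,\infty)\subseteq S\subseteq(\tau,\infty)$.

Condition on the counts and the leaves. The $\pi_i$ are then constants, and the $V_i$ are independent with laws $\Lambda_{c_i}/\mu(c_i)$. For each fixed $S$, the sum has non-positive mean by Fact 3.4.

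Apply Fact 2.2 once with $a_i=\pi_i$, for the part multiplied by $\lfloor p(S)\rfloor-\tau\le2T^2$, and once with $a_i=\pi_i\psi_{c_i}(V_i)$. The conditional expectation of the supremum is at most $16T^2(\sum_{i:\,c_i\subseteq L}\pi_i^2)^{1/2}$. By Jensen's inequality and (5), the quantity (4) is at most
$$\varepsilon T\cdot16T^2\cdot\sqrt3\,T^{-4}+O(\varepsilon/T)=O(\varepsilon/T).\qquad\blacksquare$$

### 4.3 Proof of Theorem 1

**Lemma 4.3.** $\mathsf{ANON}(\mathcal F)\le\tau+(1+O(\varepsilon))\Psi+O(\varepsilon)$.

*Proof.* Take an anonymous auction, and intersect each of its offers $S_j$ with $(\tau,\infty)$. The feasibility constraint in (2) is preserved, and the original revenue is at most
$$\tau+\sum_c\sum_j\gamma_{jc}\,\mathbf E\big[(p(S_j)-\tau)\mathbf 1\{v_j\in S_j\}\big].$$

Let $H$ be the set of bidders $j$ in active groups with $v_j\ge h_{c(j)}$. Lemma 3.2 gives $q_j(h_c)\le4w_j/R_c$, so $\mathbf E|H|=O(\varepsilon)$ by Lemma 3.3. We make three changes to the double sum, each of which lowers it by at most $O(\varepsilon)$.

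- Drop the idle groups (Lemma 3.3).
- In an active group $c$, replace $S_j$ by $S'_{jc}=S_j\cup[h_c,\infty)$ (Item 2 of Lemma 3.2, and Lemma 3.3).
- Round the prices down. The grid step is at most $\varepsilon$, and at most $1+\mathbf E|H|$ offers are accepted in expectation.

With $\psi_j$ short for $\psi_{c(j)}(v_j)$, the double sum has become
$$\sum_{c\text{ active}}\sum_j\gamma_{jc}\,\mathbf E[\theta_c(v_j,S'_{jc})]\ +\ \mathbf E\sum_{j:\,c(j)\text{ active}}\psi_j\mathbf 1\{v_j\in S'_{j,c(j)}\}.$$

*First term.* Large bidders contribute at most zero by Fact 3.4. For each fixed $\zeta$, anonymity lets us apply Lemma 4.2 to every layer. The total is at most $\sum_t2t\cdot O(\varepsilon2^{-t})=O(\varepsilon)$.

*Second term.* Fix the tags and values, and average over $\zeta$. By feasibility, the sum is at most
$$\sum_{j\in H}\psi_j+\max_{i\notin H}\psi_i\ \le\ \max_i\psi_i+\sum_{j\in H}\max_{i\ne j}\psi_i,$$
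where an empty maximum is $0$. Indeed, the left side adds the scores of at most $|H|+1$ distinct bidders, and all but one of these are at most the second-largest score. The event $j\in H$ is independent of $(\psi_i)_{i\ne j}$. So the second term is at most $(1+\mathbf E|H|)\Psi$. $\blacksquare$

To finish, note that there are $K=O(2^{7Z})$ groups and at most $(K|P|+1)^{K|P|}$ priority auctions. Each has revenue in $[0,2+\varepsilon^{-10}]$. By Hoeffding's inequality and a union bound, Step 4 loses $O(\varepsilon)$ in expectation against the best of them.

Lemmas 3.5 and 4.3, with $\mathsf{ANON}(\mathcal F)\ge1$, now give expected revenue at least $(1-O(\varepsilon))\mathsf{ANON}(\mathcal F)$. The failure event of Lemma 3.1 costs another factor $1-O(\varepsilon)$. The algorithm uses $2^{O(Z)}$ samples, and rescaling $\varepsilon$ proves Theorem 1. For MHR bidders, take $\lambda=1/2$. $\blacksquare$

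## 5 Lower Bounds

Both constructions contain $N\ge19$ *anchors*, whose value is always $10$. Bids below $10$ are *low*.

A *two-tier auction* computes a price $r>10$ from the multiset of low bids. It gives the item to a uniformly random bidder who bids at least $r$. If there is none, it gives the item to a uniformly random bidder who bids at least $10$.

A bidder cannot affect $r$ while bidding at least $10$, so this auction is truthful, and it is anonymous. Its revenue is always at least $10$. If exactly one non-anchor bids at least $10$, and he bids at least $r$, he pays
$$10+\tfrac N{N+1}(r-10)\ge10+0.95\,(r-10). \tag{6}$$
In the other direction, (2) shows that every truthful auction satisfies
$$\text{revenue}\le10+\sum_j\mathbf E\big[(p(S_j)-10)_+\mathbf 1\{v_j\in S_j\}\big]. \tag{7}$$

### 5.1 Arbitrary Output

**Theorem 2.** *Let $n\ge20$ and $\varepsilon\le10^{-6}$. Every $\varepsilon$-learner needs*

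1. *$\Omega(\varepsilon^{-1}\min\{n,e^{10^{-6}/\varepsilon}\})$ samples for regular bidders;*
2. *$\Omega_\lambda(\varepsilon^{-1}\min\{n,\varepsilon^{-\lambda/(1-\lambda)}\})$ samples for $\lambda$-regular bidders, if $\lambda\in[1/2,1)$ and $\varepsilon\le10^{-6}(1-\lambda)$;*
3. *$\Omega(n/\varepsilon)$ samples for quasi-regular bidders with values in $[0,12]$.*

Take $K\le n-19$ bidders with locations $z_j=j/K$, and let the rest be anchors. Bidder $j\in[K]$ has value $\min\{\xi_j,r_j\}$, where $\xi_j\ge z_j$ has tail $Q_j$. The *types* $r_j\in\{11,12\}$ are part of the instance and are unknown to the learner.

**Lemma 5.1.** *Suppose that for every $j\in[K]$:*

- *(a) $121\varepsilon/K\le Q_j(11)\le147\varepsilon/K$;*
- *(b) $Q_j(12)\ge0.82\,Q_j(11)$, and $(p-10)Q_j(p)$ is non-decreasing on $[10,11]$;*
- *(c) $\sum_{i<j}Q_i(z_j)+\sum_{i\le K}Q_i(10)\le0.04$.*

*Then every $\varepsilon$-learner for these $2^K$ instances needs $m>K/(1470\varepsilon)$.*

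*Proof.* Draw the types independently and uniformly. Let $\Gamma=\sum_jQ_j(11)\ge121\varepsilon$.

*The benchmark.* Let $\hat\jmath$ be the largest $k\in[K]$ such that exactly $k-1$ bids lie strictly below $z_k$, or $\hat\jmath=1$ if there is no such $k$. Run the two-tier auction with $r=r_{\hat\jmath}$.

Suppose that $v_j\ge10$, all other non-anchors are low, and every $i<j$ has $v_i<z_j$. Exactly $j-1$ bids then lie below $z_j$, while at most $k-2$ lie below $z_k$ for each $k>j$. Hence $\hat\jmath=j$. By (c), the conditions on the other bidders hold with probability at least $0.96$. These events are disjoint for different $j$, so (6) and (b) give
$$\mathbf E[\mathsf{ANON}]\ge10+0.95\cdot0.96\sum_j\frac{Q_j(11)+2Q_j(12)}2\ge10+1.2\,\Gamma.$$

*The learner.* Given the samples, the types are independent, and so are the fresh values. If bidder $j$ never reaches $11$ in the samples, his type is still uniform. His term in (7) is then at most $Q_j(11)$. For prices up to $11$ this follows from (b), and higher prices give at most $2\cdot\frac12Q_j(11)$.

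Otherwise, which has probability at most $mQ_j(11)$, his term is at most $2Q_j(11)$. So if $m\le K/(1470\varepsilon)$, the learner earns at most $10+1.1\,\Gamma$. The gap $0.1\,\Gamma$ exceeds $12\varepsilon\ge\varepsilon\,\mathbf E[\mathsf{ANON}]$, a contradiction. $\blacksquare$

*Proof of Theorem 2.* For Items 1 and 2, let $\alpha=1/\lambda$ and set
$$Q_j(x)=\Big(\frac a{a+x-z_j}\Big)^\alpha\quad(x\ge z_j),\qquad\text{where }\Big(\frac a{11}\Big)^\alpha=\frac{121\varepsilon}K.$$
These bidders are $\lambda$-regular. Suppose that
$$\varepsilon K^{\alpha-1}\sum_{i\le K}i^{-\alpha}\le10^{-6}. \tag{8}$$
Then $(aK)^\alpha\sum_{i\le K}i^{-\alpha}\le121^2\cdot10^{-6}<0.02$. Both sums in (c) are at most this quantity, because $Q_i(z_j)\le(aK/(j-i))^\alpha$ and $Q_i(10)\le a^\alpha$.

We also get $a<1/K$, so $a+11-z_j\in[10,11]$. This gives (a) and $Q_j(12)/Q_j(11)\ge(10/11)^2>0.82$. On $(10,11]$, the logarithmic derivative of $(p-10)Q_j(p)$ is at least $1-2/9$, which completes (b).

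For $\lambda=1$, condition (8) holds whenever $1+\ln K\le10^{-6}/\varepsilon$. For $\lambda<1$, the sum in (8) is at most $1/(1-\lambda)$, so it holds whenever $K\le(10^{-6}(1-\lambda)/\varepsilon)^{\lambda/(1-\lambda)}$. Take the largest such $K\le n-19$.

For Item 3, let $K=n-19$ and $a=1331\varepsilon/K$. Set $Q_j(x)=1$ for $x\le z_j$, and $Q_j(x)=a/x$ for $x>z_j$. These bidders are quasi-regular, and (a) and (b) are immediate. The left side of (c) is at most $1.1\,aK<0.04$. $\blacksquare$

The benchmark in these instances lies in $[10,12]$. After rescaling, Item 3 therefore also gives the last row of Table 1.

### 5.2 Anonymous Output

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that every $\varepsilon_0$-learner for MHR bidders that always outputs an anonymous auction needs $\Omega(n)$ samples.*

*Proof.* We use $19$ anchors, two bidders $A$ and $B$, and $K=n-21\ge400$ *decoys*. Let $\delta=10^{-4}$, $\mathcal U_A=\mathrm{Unif}[0,1]$ and $\mathcal U_B=\mathrm{Unif}[1-\delta,1]$. Let $\beta$ be a large absolute constant and $h=0.1/\beta$. Below, $o(1)$ refers to $\beta\to\infty$, uniformly in $n$.

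*The instance.* Let $\xi_B$ be a draw from $\mathcal U_B$ plus an independent exponential variable of rate $\beta$. Define $\xi_A$ likewise from $\mathcal U_A$, and add the shift
$$\beta^{-1}\ln\frac{\int e^{\beta x}\,d\mathcal U_B}{\int e^{\beta x}\,d\mathcal U_A}\ \in\ [0,\beta^{-1}\ln(1/\delta)].$$
On $[2,\infty)$, the two variables have the same tail $Q(x)\propto e^{-\beta x}$. Set $v_A=\min\{\xi_A,10+h\}$, $v_B=\min\{\xi_B,10+2h\}$ and $g=h\,Q(10+h)$. Both bidders are MHR, since $\xi_A$ and $\xi_B$ have log-concave densities.

Decoy $i$ has a distinct *label* $z_i\in(1,1+1/\beta)$ and a type in $\{A,B\}$. The types are drawn independently and uniformly. With probability $1-200/K$, the decoy's value is $z_i$. Otherwise he *strays*: his value is uniform on $[0,z_i]$ for type $A$, and on $[1-\delta,z_i]$ for type $B$. Decoys are MHR as well.

The laws of $v_A$, $v_B$ and the stray values are within total variation distance $o(1)$ of $\mathcal U_A$ or $\mathcal U_B$, as appropriate. There are $200$ strays in expectation. So, within one auction, replacing all these laws by their limits costs $o(1)$.

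*The benchmark.* The missing labels show which decoys strayed. An auction designed for the true types can therefore compute the number $k_B$ of type-$B$ strays. Set $r=10+h$ if more than $k_B$ bids lie in $[1-\delta,1]$, and $r=10+2h$ otherwise.

Suppose one of $A$ and $B$ is at his maximum value. Except with probability $201\delta+o(1)\le0.04$, the other is low and $r$ equals that maximum. By (6),
$$\mathsf{ANON}\ge10+0.95\cdot0.96\,(1+2e^{-0.1})\,g\ge10+2.5\,g.$$

*The learner.* Let $G_A(S)=(p(S)-10)_+\Pr[v_A\in S]$, and define $G_B$ likewise. If $p(S)\le10+h$, both are at most $g$. Otherwise $G_A(S)=0$ and $G_B(S)\le2g$. Thus $G_A\le g$ and $G_A+G_B\le2g$ always.

The output applies one and the same offer map to $Y_A$ and $Y_B$. By (7), it earns at most $10+2g+g\Delta$, where $\Delta$ is the total variation distance between $(\text{samples},Y_A)$ and $(\text{samples},Y_B)$.

Suppose $m\le K/400$. Let $f$ count the decoys that stray in the auction but in no sample. It is binomial with mean at least $100$. Condition on the samples, on the set of strays, and on the bids of all decoys other than these $f$. The types of these $f$ decoys are still independent and uniform.

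Under the limit laws, the remaining parts of $Y_A$ and $Y_B$ each consist of $f+1$ points drawn from $\mathcal U_A$ or $\mathcal U_B$. The number drawn from $\mathcal U_B$ is $1+\mathrm{Bin}(f,\frac12)$ in $Y_A$ and $\mathrm{Bin}(f,\frac12)$ in $Y_B$. The distance between these two laws is the largest binomial probability, which is at most $(f+1)^{-1/2}$. Hence
$$\Delta\le\sqrt{\mathbf E[1/(f+1)]}+o(1)\le0.1+o(1)\le0.2.$$
The learner loses at least $0.3\,g$, while $\mathsf{ANON}\le11$. So $\varepsilon_0=g/40$ works. $\blacksquare$

## 6 Conclusion and Further Discussion

For regular bidders, anonymity of the benchmark is enough to remove the dependence on the population. Three stronger properties of Anonymous Reserve do not carry over: polynomial dependence on $1/\varepsilon$, validity beyond regular distributions, and an anonymous output. Together with [GHZ19], our bounds show that the regular sample complexity is $\widetilde\Theta(n)$, up to $\mathrm{poly}(1/\varepsilon)$ factors, until $n$ is exponential in $1/\varepsilon$. It never exceeds $2^{O(1/\varepsilon)}$.

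We have not optimized the constants in the exponents or the running time of Step 4. The exact polynomial rate for MHR bidders remains open, as does an upper bound matching Theorem 3.

## Appendix A: Missing Proofs in Sections 2 and 3

**Proof of Fact 2.1.** By (1), $\sum_jq_j(2)\le-\ln\Pr[\max_jv_j<2]\le\ln2$.

For the second claim, assume $x<1$ and take $p>x$. Convexity of $1/q_j$ and $q_j(0)=1$ give $1-q_j(x)\le x/(x+pq_j(p))$, as in [AHN+19]. Therefore
$$\Pr[\max_jv_j<x]\le\frac x{x+p\sum_jq_j(p)}\le\frac x{p\Pr[\max_jv_j\ge p]}.$$
By (1), the last denominator can be made arbitrarily close to $1$. $\blacksquare$

**Proof of Fact 2.2.** By symmetrization, the left side is at most $2\,\mathbf E\sup_S|\sum_i\eta_ia_i\mathbf 1\{V_i\in S\}|$, where the $\eta_i$ are independent random signs. Condition on the pairs and sort them by decreasing $V_i$. Each sum is then a prefix sum of a martingale with variance at most $\sum_i\pi_i^2$. Doob's $L^2$ inequality gives the other factor of $2$. $\blacksquare$

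**Proof of Lemma 3.1.** By (1) and Fact 2.1, $u\in[\varepsilon,1/\varepsilon]$ except with probability $2\varepsilon$. Put $k=\varepsilon^{-2}$. If $n<k$, then $\tau=0$ and Item 2 is trivial. Otherwise, let
$$x_1=\max\Big\{x:\sum_jq_j(x)\ge k/2\Big\},\qquad x_2=\min\Big\{x\ge0:\sum_j\Pr[v_j>x]\le2k\Big\}.$$

If $\tau>x_1$, at least $k$ values exceed $x_1$, although the expected number is at most $k/2$. If $\tau<x_2$, fewer than $k$ values reach $x_2$, although the expected number is at least $2k$. Each event has probability at most $2/k$ by Chebyshev's inequality. Outside these events Item 2 holds, and Fact 2.1 gives $\tau\le2$.

At most $2k/\omega$ bidders have $w_j>\omega$, and Step 2 misses each of them with probability at most $\exp(-2^Z)$. The expected number of large bidders is at most $2k\cdot2^{6Z}$. A union bound and Markov's inequality give Item 3. $\blacksquare$
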